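\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[skip=0.5\baselineskip plus 2pt minus 1pt]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{standing}{Standing assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Degree-free dimension bounds in variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

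\begin{abstract}
By a result of Hieu, the solution set of a polynomial complementarity problem in $\R^n$ has dimension at most $k$ if all principal submatrices of the Jacobian have corank at most $k$. We ask what remains of this bound when it must be uniform in the degree, or when the operator is only Lipschitz. Let $1\leq k<n$, and let the Jacobians lie in a fixed compact convex set of matrices with positive trace on every $(k+1)$-dimensional subspace; this implies the corank condition. Over any closed convex constraint set, we show that a unit ball contains $O(\varepsilon^{-d})$ solutions at mutual distances at least $\varepsilon$, where $d=\lfloor kn/(k+1)\rfloor+1$. For a suitable such set of matrices and some $s>kn/(k+1)$, we construct polynomial complementarity problems with at least a constant times $\varepsilon^{-s}$ such solutions, and a Lipschitz one whose solution set has Hausdorff dimension at least $s$. Hence $d$ is the best integer exponent. Without the trace condition, Lipschitz problems of corank at most $2\sqrt n$ can have solution sets of Hausdorff dimension arbitrarily close to $n$.
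\end{abstract}

\maketitle

\section{Introduction}
Given a nonempty closed convex set $K\subset\R^n$ and a continuous map $F:\R^n\to\R^n$, let $\Sol(K,F)$ be the set of solutions of the variational inequality
\begin{equation}\label{VI}
x\in K,\qquad \langle F(x),y-x\rangle\geq 0 \quad \text{for all } y\in K.
\end{equation}
The choice $K=\R^n_+$ gives the complementarity problem; see \cite{FaPa03} for the general theory. For polynomial data satisfying the Abadie constraint qualification, Hieu \cite[Theorem 3.3]{Hieu} bounded the dimension of $\Sol(K,F)$ by the coranks of the Jacobian matrices of the Karush--Kuhn--Tucker (KKT) maps. In particular \cite[Corollary 4.2]{Hieu}, if $F$ is polynomial and every principal submatrix of $J_F(x)$ has corank at most $k$ for all $x\in\R^n_+$, then
\begin{equation}\label{Hieu}
\dim(\Sol(\R^n_+,F))\leq k.
\end{equation}

The degree of $F$ plays no role in \eqref{Hieu}, which suggests two improvements. First, a bounded semialgebraic set of dimension $k$ contains $O(\varepsilon^{-k})$ points at mutual distances at least $\varepsilon$, with a constant that depends on the degrees of the defining polynomials \cite{YC04}. Can the constant be made independent of the degree of $F$ when $J_F$ takes its values in a fixed compact convex set of matrices satisfying the corank condition? Second, does \eqref{Hieu} hold for the Hausdorff dimension when $F$ is Lipschitz and $J_F$ is replaced by Clarke's generalized Jacobian? For $k=0$ both answers are positive, by the mean value argument behind Clarke's inverse function theorem \cite{Clarke76}.

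For $k\geq1$ the correct exponent grows linearly with $n$. We determine it, up to an additive error smaller than $1$, for Jacobians that are \emph{$(k+1)$-positive}, that is, whose trace on every $(k+1)$-dimensional subspace is positive. Such matrices satisfy the corank condition. For $1\leq k<n$ put
\begin{equation}\label{dnk}
d(n,k):=\Big\lfloor\frac{kn}{k+1}\Big\rfloor+1=n-\Big\lfloor\frac{n-1}{k+1}\Big\rfloor .
\end{equation}
Theorem~\ref{thm:upper} shows that, for $(k+1)$-positive Jacobians, both improvements hold with $d(n,k)$ in place of $k$, for every closed convex set $K$ and without a constraint qualification. Our main result, Theorem~\ref{thm:lower}, shows that both fail for some exponent larger than $kn/(k+1)$, already for gradient operators on the orthant. Thus $d(n,k)$ is the best integer bound in this class (Corollary~\ref{cor:sharp}). For instance, when $k=1$, the solution set has dimension at most $1$ for each polynomial operator, but can have Hausdorff dimension larger than $n/2$ for a Lipschitz one. The same loss occurs with an affine operator and one convex constraint of class $C^{1,1}$ (Example~\ref{ex:affine}). Finally, positivity cannot be replaced by the corank condition alone: by Theorem~\ref{thm:nosign}, corank at most $2\sqrt n$ is compatible with Hausdorff dimension arbitrarily close to $n$.

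The closest earlier work that we know concerns minimum sets of convex and plurisubharmonic functions with a positive lower bound on the Monge--Amp\`ere density; see Dinew and Dinew \cite{DD16}, who give fractal examples in the plane, and Collins and Mooney \cite{CM17}. Several of our tools are borrowed. The cone of $p$-positive symmetric matrices and the extremal role of the Riesz kernel in it are taken from Harvey and Lawson \cite{HL13}. The upper bound uses G{\aa}rding's theory \cite{Garding}, the Newton tensors (see \cite{Reilly}), and Robinson's normal map \cite{Robinson}. Integration by parts against a singular function of the map comes from the theory of mappings of finite distortion (see \cite{OZ08}). The planar map in Section~\ref{sec:5} is a version of the constructions of functions with prescribed gradient by Alberti \cite{Alberti} and Balogh \cite{Balogh}.

Section~\ref{sec:Pre} fixes the notation. The upper bound is proved in Section~\ref{sec:3} and the lower bound in Section~\ref{sec:4}. Section~\ref{sec:5} treats Jacobians that are not assumed to be $(k+1)$-positive.

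\section{Preliminaries}\label{sec:Pre}
We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, $\|A\|$ for the operator norm, $\one$ for the vector $(1,\dots,1)$, and $[n]$ for $\{1,\dots,n\}$. The corank of a square matrix is the dimension of its kernel.

\subsection{Lipschitz maps and dimension}
For a bounded set $S\subset\R^n$ and $\varepsilon>0$, let $\N(S,\varepsilon)$ be the largest number of points of $S$ at mutual distances at least $\varepsilon$. If $\N(S,\varepsilon)=O(\varepsilon^{-d})$ as $\varepsilon\to0$, then the Hausdorff dimension satisfies $\dim_H(S)\leq d$ \cite[Chapter 3]{Falconer}.

The \emph{generalized Jacobian} $\partial F(x)$ of a locally Lipschitz map $F$ is the convex hull of the limits of $J_F(x_i)$, where $x_i\to x$ and $F$ is differentiable at each $x_i$. It is compact and depends upper semicontinuously on $x$ \cite{Clarke76}.

Let $\A$ be a compact convex set of matrices. We say that $F$ \emph{has Jacobians in $\A$} on an open set $\Omega$ if $F$ is locally Lipschitz and $J_F(x)\in\A$ for almost every $x\in\Omega$. This property has the following consequences:
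\begin{itemize}
\item[(J1)] the mollifications of $F$ have Jacobians in $\A$ wherever they are defined;
\item[(J2)] $\partial F(x)\subset\A$ for every $x\in\Omega$;
\item[(J3)] a locally uniform limit of maps with Jacobians in $\A$ has Jacobians in $\A$.
\end{itemize}
Indeed, (J1) follows from the convexity of $\A$. At every point where $F$ is differentiable, the Jacobians of the mollifications converge to $J_F$, and this gives (J2). For (J3), apply the same argument after noting that, for a fixed mollifier, the mollified maps converge in $C^1$ on compact sets.

\subsection{\texorpdfstring{$p$}{p}-positive matrices}
For a real $n\times n$ matrix $A$ and $1\leq p\leq n$, put
$$\tau_p(A):=\min\Big\{\sum_{i=1}^p\langle Av_i,v_i\rangle:\ v_1,\dots,v_p\in\R^n \text{ orthonormal}\Big\}.$$
This is the sum of the $p$ smallest eigenvalues of $(A+A^T)/2$. We call $A$ \emph{$p$-positive} if $\tau_p(A)>0$; for symmetric matrices, this is strict $p$-positivity in the sense of \cite{HL13}. The following properties are immediate:
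\begin{itemize}
\item[(P1)] $\tau_p$ is continuous and positively homogeneous, and $\tau_p(A+A')\geq\tau_p(A)+\tau_p(A')$;
\item[(P2)] the compression of a $p$-positive matrix to a subspace of dimension at least $p$ is $p$-positive;
\item[(P3)] every principal submatrix of a $p$-positive matrix has corank at most $p-1$.
\end{itemize}

\begin{standing}
In Sections~\ref{sec:3} and~\ref{sec:4}, $k$ and $n$ are integers with $1\leq k<n$, and $p:=k+1$.
\end{standing}
For $L>0$ we consider the compact convex set
$$\A_k(L):=\{A\in\R^{n\times n}:\ \|A\|\leq L,\ \tau_{p}(A)\geq1\}.$$
Every compact set of $p$-positive matrices is contained in a positive multiple of some $\A_k(L)$, and multiplying $F$ by a positive constant does not change $\Sol(K,F)$. It therefore suffices to study these sets.

\section{Upper bounds for arbitrary constraint sets}\label{sec:3}

The upper bound rests on the local integrability of a negative power of $|G|$ for maps $G$ with $p$-positive Jacobians. We begin with the algebraic fact that fixes the power. Let $\sigma_m(A)$ be the sum of the principal minors of order $m$ of $A$, which is the elementary symmetric polynomial $e_m$ evaluated at the eigenvalues of $A$.

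\begin{lemma}\label{lem:sigma}
Let $m\geq1$ and $q\geq mp$. Every $p$-positive matrix $A\in\R^{q\times q}$ satisfies $\sigma_m(A)>0$.
\end{lemma}

\begin{proof}
For $x\in\R^q$, the polynomial $t\mapsto e_m(x+t\one)$ is a positive multiple of the $(q-m)$th derivative of $\prod_j(t+x_j)$, so its roots are real. Let $\Gamma$ be the set of $x$ for which they are all negative; it contains the open positive orthant. By G{\aa}rding's theorem \cite{Garding}, $\Gamma$ is an open convex cone, and for $x\in\Gamma$ and $y\in\R^q$ the polynomial $t\mapsto e_m(y+tx)$ has only real roots. Taking $t=-\mathrm{i}$ and using homogeneity, we get
\begin{equation}\label{tube}
e_m(x+\mathrm{i}y)\neq0\qquad(x\in\Gamma,\ y\in\R^q).
\end{equation}

\emph{Step~1: if any $p$ coordinates of $x$ have a positive sum, then $x\in\Gamma$.} We may assume that $x_1\leq\dots\leq x_q$. Then $x_p>0$, and after scaling $x_p=1$. Put $b_j:=1-x_j\geq0$ for $j<p$ and $b:=\sum_{j<p}b_j$. Since $x_1+\dots+x_p=p-b$, we have $b<p\leq q/m$. For a standard unit vector $u_j$,
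$$e_m(\one-bu_j+t\one)=\binom qm(1+t)^{m-1}\Big(1+t-\frac{bm}{q}\Big),$$
so $\one-bu_j\in\Gamma$. The vector $x':=\one-\sum_{j<p}b_ju_j$ is a convex combination of these vectors, hence lies in $\Gamma$. The vector $x-x'$ is nonnegative, hence lies in the closure of $\Gamma$. Therefore $x\in\Gamma$.

\emph{Step~2: application to $A$.} Let $x+\mathrm{i}y$ be the vector of eigenvalues of $A$. By Schur triangularization, the sum of any $p$ eigenvalues is the trace of the compression of $A$ to some $p$-dimensional subspace of $\mathbb{C}^q$. Its real part is the trace of the compression of $(A+A^T)/2$ to that subspace, which is at least $\tau_p(A)>0$ by Ky Fan's principle. Step~1 and \eqref{tube} give $\sigma_m(A)\neq0$. The $p$-positive matrices form a convex set containing $I$, so $\sigma_m$ is positive on it.
\end{proof}

\begin{lemma}\label{lem:hardy}
Assume that $m:=\lfloor(n-1)/p\rfloor\geq1$, and let $\A$ be a compact convex set of $p$-positive $n\times n$ matrices. There is a constant $C=C(\A)$ such that every map $G:\R^n\to\R^n$ with Jacobians in $\A$ satisfies
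\begin{equation}\label{hardy}
\int_{\R^n}\frac{\eta^m}{|G|^m}\,dx\leq C\int_{\R^n}|\nabla\eta|^m\,dx
\end{equation}
for all smooth, compactly supported functions $\eta\geq0$.
\end{lemma}

\begin{proof}
By (J1) and Fatou's lemma, we may assume that $G$ is smooth.

\emph{Step~1: the Newton tensors.} Define matrices $T_j=T_j(A)$ by
$$\adj(tI+A)=\sum_{j=0}^{n-1}t^{n-1-j}\,T_j .$$
For a unit vector $\nu$, let $A^\nu$ be the compression of $A$ to $\nu^\perp$. We have
\begin{gather*}
(tI+A)\adj(tI+A)=\det(tI+A)\,I,\qquad \langle\adj(tI+A)\nu,\nu\rangle=\det(tI+A^\nu),\\
\tr\big(\adj(tI+A)A\big)=\frac{d}{ds}\det(tI+sA)\Big|_{s=1}.
\end{gather*}
Comparing powers of $t$ gives
\begin{equation}\label{newton}
AT_{m-1}=\sigma_m(A)I-T_m,\qquad \langle T_m\nu,\nu\rangle=\sigma_m(A^\nu),\qquad \tr(T_{m-1}A)=m\sigma_m(A).
\end{equation}
Since $n-1\geq mp$, Lemma~\ref{lem:sigma} applies to $A\in\A$ and, by (P2), to $A^\nu$. By compactness there are $c_1,C_1>0$ such that, for all $A\in\A$ and all unit vectors $\nu$,
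\begin{equation}\label{pos}
\sigma_m(A)\geq c_1,\qquad\langle T_m\nu,\nu\rangle\geq c_1,\qquad\|T_{m-1}\|\leq C_1.
\end{equation}

\emph{Step~2: a vector field with positive divergence.} From now on $A=J_G(x)$. By Piola's identity for the map $x\mapsto tx+G(x)$, the columns of $\adj(tI+A)$ are divergence-free for every $t$, and hence so are the columns of $T_{m-1}$. Thus $\dv(T_{m-1}G)=\tr(T_{m-1}A)$. For $\delta>0$ put
$$w:=(|G|^2+\delta^2)^{1/2},\qquad V:=w^{-m}\,T_{m-1}G.$$
Since $\nabla w=A^TG/w$, it follows from \eqref{newton} and \eqref{pos} that
\begin{align*}
\dv V&=m\,w^{-m-2}\big(\sigma_m(A)w^2-\langle G,AT_{m-1}G\rangle\big)\\
&=m\,w^{-m-2}\big(\sigma_m(A)\delta^2+\langle T_mG,G\rangle\big)\geq mc_1w^{-m}.
\end{align*}
Also $|V|\leq C_1w^{1-m}$. Multiplying by $\eta^m$ and integrating by parts, we obtain
$$c_1\int\Big(\frac\eta w\Big)^m\leq C_1\int\Big(\frac\eta w\Big)^{m-1}|\nabla\eta|.$$
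H\"older's inequality gives $\int(\eta/w)^m\leq(C_1/c_1)^m\int|\nabla\eta|^m$, and \eqref{hardy} follows as $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $K\subset\R^n$ be nonempty, closed, and convex, and let $F:\R^n\to\R^n$ be locally Lipschitz.
\begin{enumerate}
\item[\rm (a)] If $F$ has Jacobians in $\A_k(L)$ on $B(x_0,2)$, then
\begin{equation}\label{count}
\N\big(\Sol(K,F)\cap B(x_0,1),\varepsilon\big)\leq C\varepsilon^{-d(n,k)}\qquad(0<\varepsilon\leq1),
\end{equation}
where $C$ depends only on $n$, $k$, and $L$.
\item[\rm (b)] If every matrix in $\partial F(x)$ is $(k+1)$-positive for every $x\in\Sol(K,F)$, then $\dim_H(\Sol(K,F))\leq d(n,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $m:=\lfloor(n-1)/p\rfloor$, so that $d(n,k)=n-m$. If $m=0$, then \eqref{count} is a volume estimate. Assume that $m\geq1$ and that $B(x_0,1)$ contains a solution. Solutions in $B(x_0,1)$ remain solutions if $K$ is replaced by $K':=K\cap\bar B(x_0,3/2)$. Let $\Pi$ be the metric projection onto $K'$, and put $\lambda:=pL^2$. Since $\A_k(L)\neq\emptyset$, we have $pL\geq1$ and so $\lambda\geq L$. Consider the normal map
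$$G(z):=F(\Pi z)+\lambda(z-\Pi z),\qquad z\in\R^n.$$

We claim that $G$ has Jacobians in $\A:=\{A:\|A\|\leq L+\lambda,\ \tau_p(A)\geq3/4\}$. By (J1) and (J3), it suffices to check this when $F$ is smooth near $K'$. At a point $z$ where $\Pi$ is differentiable, put $Q:=I-J_\Pi(z)$ and $A:=J_F(\Pi z)$, so that $J_G(z)=A(I-Q)+\lambda Q$. The maps $\Pi$ and $\mathrm{id}-\Pi$ are firmly nonexpansive. Hence $\|I-Q\|\leq1$, $\|Q\|\leq1$, and $\langle Qv,v\rangle\geq|Qv|^2$ for all $v$. Thus $\|J_G(z)\|\leq L+\lambda$ and, for every unit vector $v$,
$$\langle J_G(z)v,v\rangle\geq\langle Av,v\rangle-L|Qv|+\lambda|Qv|^2\geq\langle Av,v\rangle-\frac1{4p}.$$
Summing over $p$ orthonormal vectors proves the claim.

Let $x_1,\dots,x_M\in B(x_0,1)$ be solutions at mutual distances at least $\varepsilon$, and put $z_i:=x_i-F(x_i)/\lambda$ for $0\leq i\leq M$. For $i\geq1$, \eqref{VI} gives $\Pi z_i=x_i$, and hence $G(z_i)=0$. Moreover, $|z_i-z_0|\leq1+L/\lambda\leq2$. Since $\Pi$ is nonexpansive, the balls $B(z_i,\varepsilon/2)$, $i\in[M]$, are pairwise disjoint. They lie in $B(z_0,3)$, and $|G|\leq(L+\lambda)\varepsilon$ on each of them. Applying Lemma~\ref{lem:hardy} to a translate of a fixed cutoff function equal to $1$ on $B(0,3)$, we get $M\varepsilon^{n-m}\leq C$.

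(b) Let $x_0$ be a solution. By the compactness of $\partial F(x_0)$ and upper semicontinuity, there are $\delta,\gamma,L>0$ such that $F/\gamma$ has Jacobians in $\A_k(L)$ on $B(x_0,2\delta)$. Apply (a) to the set $(K-x_0)/\delta$ and the map $y\mapsto F(x_0+\delta y)/(\delta\gamma)$. This gives $\dim_H(\Sol(K,F)\cap B(x_0,\delta))\leq d(n,k)$. Countably many such balls cover $\Sol(K,F)$.
\end{proof}

\begin{remark}\label{rmk:tame}
If $K$ is semialgebraic and $F$ is a polynomial map with $(k+1)$-positive Jacobians, the stronger bound $\dim(\Sol(K,F))\leq k$ holds. Indeed, any two solutions satisfy $\langle F(x)-F(y),x-y\rangle\leq0$. Hence $\langle J_F(x)v,v\rangle\leq0$ on the tangent spaces of any smooth submanifold contained in the semialgebraic set $\Sol(K,F)$, and these spaces have dimension at most $k$. The next section shows that, in general, this bound has no counterpart uniform in the degree.
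\end{remark}

\section{Lower bounds for complementarity problems}\label{sec:4}

Our examples are obtained by repeating one modification of the identity map at all scales. The first lemma describes the iteration.

\begin{lemma}\label{lem:iter}
Let $Q\subset\R^n$ be a closed ball or cube, let $0<r<1$, and let $S_j(x)=c_j+rx$, $j\in[N]$, be maps such that the sets $S_j(Q)$ are pairwise disjoint and lie in the interior of $Q$. For a word $\omega=(j_1,\dots,j_i)$, put $S_\omega:=S_{j_1}\circ\dots\circ S_{j_i}$, and let
$$E:=\bigcap_{i\geq1}\ \bigcup_{|\omega|=i}S_\omega(Q).$$
Let $f:\R^n\to\R^n$ be a smooth map with Jacobians in a compact convex set $\A$, such that $f(x)=x$ outside $Q$ and $f(x)=x-c_j$ on $S_j(Q)$. Then there are smooth maps $f_i$, $i\geq0$, with Jacobians in $\A$ such that
\begin{equation}\label{level}
f_i(x)=x-S_\omega(0)\qquad(x\in S_\omega(Q),\ |\omega|=i).
\end{equation}
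They converge uniformly to a map $f_\infty$ that has Jacobians in $\A$ and vanishes on $E$. If $f$ is a gradient, then so are all $f_i$ and $f_\infty$.
\end{lemma}

\begin{proof}
The map $g:=f-\mathrm{id}$ is supported in $Q$. Put $f_0:=\mathrm{id}$ and
$$f_{i+1}:=f_i+\sum_{|\omega|=i}r^i\,g\circ S_\omega^{-1}.$$
Assume \eqref{level} for $i$. On $S_\omega(Q)$ with $|\omega|=i$, we have $f_i=r^iS_\omega^{-1}$, and hence $f_{i+1}=r^if\circ S_\omega^{-1}$. This gives \eqref{level} for $i+1$ and shows that $J_{f_{i+1}}=J_f\circ S_\omega^{-1}$ on $S_\omega(Q)$. Outside these sets, $f_{i+1}=f_i$. Since $I\in\A$, all $f_i$ have Jacobians in $\A$.

We have $|f_{i+1}-f_i|\leq r^i\max|g|$ everywhere and $|f_i|=O(r^i)$ on $E$. So the limit exists and vanishes on $E$, and (J3) applies. Finally, if $g$ is a gradient, so is each added term, and a uniform limit of gradients is a gradient.
\end{proof}

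The set $E$ is self-similar with disjoint pieces, so $\dim_H(E)=\log N/\log(1/r)$ \cite[Theorem 9.3]{Falconer}. We therefore need to make $N$ large compared with $1/r$ while keeping the Jacobians $p$-positive. The idea is that a truncated Riesz kernel supported in a ball of radius $\rho$ can cancel a gradient of size $1$ on a ball of radius comparable to $\rho^{p/(p-1)}$. Placing such kernels on a grid gives dimensions approaching $n(p-1)/p$. To exceed this value, we confine the kernels to thin spherical shells.

\begin{lemma}\label{lem:seed}
There are $r\in(0,1)$, pairwise disjoint balls $\bar B(c_j,r)\subset B(0,1)$, $j\in[N]$, with
\begin{equation}\label{many}
N\,r^{n(p-1)/p}>1,
\end{equation}
and a smooth function $u:\R^n\to\R$ such that $\nabla^2u$ is $p$-positive everywhere, $\nabla u(x)=x$ for $|x|\geq1$, and $\nabla u(x)=x-c_j$ on $\bar B(c_j,r)$.
\end{lemma}

\begin{proof}
Fix three smooth functions:
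\begin{itemize}
\item $\chi:\R^n\to[0,1]$, equal to $1$ on $\bar B(0,2)$ and supported in $B(0,3)$;
\item $\xi:\R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$;
\item $\varphi:[0,\infty)\to[0,4^p]$, nondecreasing, equal to $0$ on $[0,1]$, to $t^p$ on $[2,3]$, and to $4^p$ on $[4,\infty)$.
\end{itemize}
Put $\Lambda:=3\max\|\nabla^2\chi\|+2\max|\nabla\chi|+1$, and choose $\kappa>0$ with
\begin{equation}\label{kappa}
2^{p-1}4^p\Lambda\kappa^{p-1}\max|\xi'|\leq1/4.
\end{equation}
We shall choose three more parameters in this order: $\theta\in(0,1)$ in Step~1, $v>0$ in Step~5, and finally a sufficiently small $\rho>0$. Put $r:=\kappa\rho^{p/(p-1)}$. Since $r/\rho\to0$ as $\rho\to0$, we may assume that $4r\leq\theta\rho/2$.

\emph{Step~1: the centers.} Take the spheres about the origin whose radii lie in $[1/3,2/3]$ and have the form $1/3+2i\theta\rho$, $i=0,1,\dots$. On each of them take a maximal set of points at mutual distances at least $2\rho$. For small $\rho$, the set $\mathcal C$ of all these points has $N\geq\gamma_n\theta^{-1}\rho^{-n}$ elements, where $\gamma_n>0$ depends only on $n$. Thus
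$$N\,r^{n(p-1)/p}\geq\gamma_n\theta^{-1}\kappa^{n(p-1)/p},$$
and we fix $\theta$ so small that \eqref{many} holds. The open sets
$$U_c:=\big\{x:\ |x-c|<\rho,\ \big||x|-|c|\big|<\theta\rho\big\},\qquad c\in\mathcal C,$$
are pairwise disjoint, contain $\bar B(c,4r)$, and lie in the shell $1/4<|x|<3/4$.

\emph{Step~2: the background function.} Let $a:[0,\infty)\to(0,1]$ be smooth and nondecreasing, constant near $0$, equal to $1$ on $[1,\infty)$, and such that $a'=va$ on $[1/4,3/4]$. Put $H(x):=\int_0^{|x|}t\,a(t)\,dt$ and $\nu:=x/|x|$. Then $\nabla H(x)=a(|x|)x$, and
$$\nabla^2H(x)=a(|x|)I+a'(|x|)\,|x|\,\nu\nu^T$$
is positive definite. Write $a_c:=a(|c|)$. For small $\rho$ we have $a(|x|)\geq e^{-v\rho}a_c\geq a_c/2$ on $U_c$, so
\begin{equation}\label{hessH}
\nabla^2H\succeq\frac{a_c}2\Big(I+\frac v4\,\nu\nu^T\Big)\quad\text{on }U_c,
\end{equation}
where $\succeq$ is the order of quadratic forms.

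\emph{Step~3: the truncated kernel.} Put
$$\mu(t):=\Lambda r^{p-1}\varphi(t/r)\,\xi(t/\rho),\qquad\psi(y):=-\int_{|y|}^\infty t^{1-p}\mu(t)\,dt.$$
The function $\psi$ is smooth, constant on $\bar B(0,r)$, and supported in $B(0,\rho)$. With $t=|y|$, we have $\nabla\psi(y)=t^{-p}\mu(t)y$. The Hessian of $\psi$ has the eigenvalue $t^{-p}\mu\geq0$ on $y^\perp$ and the eigenvalue $t^{1-p}\mu'-(p-1)t^{-p}\mu$ along $y$. Hence $\tau_p(\nabla^2\psi)\geq\min\{0,t^{1-p}\mu'\}$.

For $t\leq\rho/2$ we have $\mu'\geq0$. For $2r\leq t\leq3r$ we have $\mu=\Lambda t^p/r$. For $t\geq\rho/2$ we have $\mu=4^p\Lambda\kappa^{p-1}\rho^p\xi(t/\rho)$, so that $t^{1-p}|\mu'|\leq1/4$ by \eqref{kappa}. Therefore
\begin{equation}\label{hesspsi}
\begin{gathered}
\tau_p(\nabla^2\psi)\geq0\ \text{ if }t\leq\rho/2,\qquad\tau_p(\nabla^2\psi)\geq-1/4\ \text{ everywhere},\\
\nabla^2\psi=(\Lambda/r)I\ \text{ if }2r\leq t\leq3r.
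\end{gathered}
\end{equation}
Moreover, $0\leq\mu\leq4^p\Lambda\kappa^{p-1}\rho^p$ implies
\begin{equation}\label{tail}
|\nabla\psi|\leq C_\theta\rho,\qquad|\psi|\leq C_\theta\rho^2\qquad\text{if }t\geq\theta\rho/2,
\end{equation}
with a constant $C_\theta$ independent of $v$ and $\rho$.

\emph{Step~4: the function $u$.} For $c\in\mathcal C$ put
\begin{gather*}
\xi_c(x):=\xi\Big(\frac{|x|-|c|}{\theta\rho}\Big),\qquad\chi_c(x):=\chi\Big(\frac{x-c}r\Big),\qquad\psi_c(x):=\psi(x-c),\\
P_c(x):=H(c)+\tfrac12|x-c|^2-H(x),
\end{gather*}
and define
$$u:=H+\sum_{c\in\mathcal C}\big(a_c\,\xi_c\psi_c+\chi_cP_c\big).$$
The term indexed by $c$ is smooth and has compact support in $U_c$. Outside the sets $U_c$ we thus have $u=H$; in particular, $\nabla^2u$ is positive definite there, and $\nabla u(x)=x$ for $|x|\geq1$. On $\bar B(c,4r)$ we have $\xi_c=1$. On $\bar B(c,r)$, moreover, $\chi_c=1$ and $\psi_c$ is constant, so $\nabla u(x)=x-c$.

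\emph{Step~5: positivity on $U_c$.} Let $x\in U_c$ and $t:=|x-c|$.

If $t\leq2r$, then $\nabla^2u=I+a_c\nabla^2\psi_c$, which is $p$-positive by \eqref{hesspsi}.

If $2r\leq t\leq3r$, then $\nabla^2u=\nabla^2H+(a_c\Lambda/r)I+\nabla^2(\chi_cP_c)$. We have $P_c(c)=0$, $|\nabla P_c(c)|\leq a_c$, and $\|\nabla^2P_c\|\leq M$ for a constant $M$ independent of $c$ and $\rho$. Hence $|\nabla P_c(x)|\leq a_c+3Mr$ and $|P_c(x)|\leq3r(a_c+3Mr)$. The product rule gives
$$\|\nabla^2(\chi_cP_c)\|\leq(\Lambda-1)\frac{a_c+3Mr}r+M.$$
Since $a_c\geq a(0)>0$, the right-hand side is smaller than $a_c\Lambda/r$ for small $\rho$. So $\nabla^2u$ is positive definite.

If $t\geq3r$, then $\nabla^2u=\nabla^2H+a_cR+a_c\xi_c\nabla^2\psi_c$, where
$$R:=\nabla\xi_c\nabla\psi_c^T+\nabla\psi_c\nabla\xi_c^T+\psi_c\nabla^2\xi_c.$$
The matrix $R$ vanishes unless $\big||x|-|c|\big|\geq\theta\rho/2$, and in that case \eqref{tail} applies. We have
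$$\nabla\xi_c=\frac{\xi'}{\theta\rho}\,\nu,\qquad\nabla^2\xi_c=\frac{\xi''}{(\theta\rho)^2}\,\nu\nu^T+\frac{\xi'}{\theta\rho|x|}\,(I-\nu\nu^T).$$
Consequently, there is $C'_\theta>0$, independent of $v$ and $\rho$, such that for every unit vector $z$
$$|\langle Rz,z\rangle|\leq C'_\theta|\langle\nu,z\rangle|+C'_\theta\rho\leq2(C'_\theta)^2\langle\nu,z\rangle^2+\tfrac18+C'_\theta\rho.$$
Choose $v:=16(C'_\theta)^2$, and require $C'_\theta\rho\leq1/8$. Then \eqref{hessH} gives $\nabla^2H+a_cR\succeq(a_c/4)I$. By (P1) and \eqref{hesspsi},
$$\tau_p(\nabla^2u)\geq a_c(p-1)/4>0.$$
This completes the proof, with $\mathcal C=\{c_1,\dots,c_N\}$.
\end{proof}

We can now prove the main result. Put $x_*:=2\cdot\one$, so that $B(x_*,2)$ lies in the interior of $\R^n_+$.

\begin{theorem}\label{thm:lower}
There are constants $L>0$, $\gamma>0$, and $s>kn/(k+1)$, depending only on $n$ and $k$, with the following properties.
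\begin{enumerate}
\item[\rm (a)] There is a Lipschitz gradient map $F:\R^n\to\R^n$ such that $\partial F(x)\subset\A_k(L)$ for every $x\in\R^n$ and
$$\dim_H(\Sol(\R^n_+,F))\geq s.$$
\item[\rm (b)] For every $\varepsilon\in(0,1]$ there is a polynomial gradient map $F$ such that $\tau_{k+1}(J_F)\geq1$ on $\R^n$, $J_F\in\A_k(L)$ on $B(x_*,2)$, the set $\Sol(\R^n_+,F)$ is finite, and
$$\N\big(\Sol(\R^n_+,F)\cap B(x_*,1),\varepsilon\big)\geq\gamma\,\varepsilon^{-s}.$$
\end{enumerate}
In both cases, all principal submatrices of all (generalized) Jacobians of $F$ have corank at most $k$.
\end{theorem}

\begin{proof}
Take $u$, $r$, and $N$ from Lemma~\ref{lem:seed}, and put $s:=\log N/\log(1/r)$. By \eqref{many}, $s>n(p-1)/p=kn/(k+1)$. Since $\nabla^2u=I$ outside the unit ball, there are $\delta\in(0,1]$ and $L_0$ such that $\nabla u$ has Jacobians in
$$\A:=\{A:\ \|A\|\leq L_0,\ \tau_p(A)\geq2\delta\}.$$
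Apply Lemma~\ref{lem:iter} to $f=\nabla u$ and $Q=\bar B(0,1)$, and put $L:=(L_0+1)/\delta$.

(a) The map $F(x):=f_\infty(x-x_*)/\delta$ has Jacobians in $\A_k(L)$, so (J2) applies. It vanishes on the set $x_*+E\subset\R^n_+$, which has Hausdorff dimension $s$. Every zero of $F$ in $\R^n_+$ is a solution.

(b) Let $i\geq0$ be the largest integer with $r^i\geq\varepsilon$, and write $f_i=\nabla h$. The $N^i$ balls $\bar B(S_\omega(0),r^i)$, $|\omega|=i$, are pairwise disjoint and lie in $Q$. By \eqref{level}, on each of them $h$ differs from $\frac12|x-S_\omega(0)|^2$ by a constant. Hence every $C^1$ function that is uniformly close enough to $h$ on $Q$ has a local minimum in each ball $B(S_\omega(0),r^i/2)$. These critical points lie in $B(0,1)$ and are at mutual distances at least $r^i\geq\varepsilon$. Their number is $N^i=r^{-is}\geq r^s\varepsilon^{-s}$.

Let $h_1$ be a polynomial close to $h$ in $C^2(\bar B(0,4))$, so that in particular $\tau_p(\nabla^2h_1)\geq\delta$ on this ball. Put
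$$h_2(x):=h_1(x)+(|x|^2/9)^\ell+\langle y,x\rangle,$$
where $\ell$ is a large integer and $y\in\R^n$ is small. The second term tends to $0$ in $C^2(\bar B(0,2))$ as $\ell\to\infty$. Its Hessian is at least $(2\ell/9)(|x|^2/9)^{\ell-1}I$ everywhere, and for large $\ell$ this exceeds $(\|\nabla^2h_1(x)\|+1)I$ for all $|x|\geq4$. We may therefore arrange that $\tau_p(\nabla^2h_2)\geq\delta$ on $\R^n$, that $\|\nabla^2h_2\|\leq L_0+1$ on $B(0,2)$, and that $h_2$ has the critical points described above. Put $F(x):=\nabla h_2(x-x_*)/\delta$ and $\gamma:=r^s$.

It remains to ensure finiteness. By Sard's theorem, for almost every $y$ and every nonempty $\beta\subset[n]$, the origin is a regular value of the restriction of $(F_j)_{j\in\beta}$ to the coordinate subspace indexed by $\beta$. For such $y$, the zero set of each restriction is discrete and algebraic, hence finite. A solution with support $\beta$ belongs to that zero set.

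The last assertion of the theorem follows from (P3).
\end{proof}

\begin{corollary}\label{cor:sharp}
For all sufficiently large $L$, the number $d(n,k)$ is the least integer exponent for which \eqref{count} holds with a constant independent of $F$, even if $K=\R^n_+$ and $F$ is required to be a polynomial gradient map. It is also the least integer for which Theorem~\ref{thm:upper}{\rm(b)} holds.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, noting that $d(n,k)-1\leq kn/(k+1)<s$.
\end{proof}

The lack of smoothness can be moved from the operator to the constraint. This shows that the KKT bound of \cite[Theorem 3.3]{Hieu} does not extend to convex constraints of class $C^{1,1}$ when Jacobians are replaced by generalized Jacobians.

\begin{example}\label{ex:affine}
Let $1\leq k\leq n/2$, let $\nabla h$ be the map in Theorem~\ref{thm:lower}(a), and put $g(x):=\frac12|x|^2+h(x)/(2L)$. This function is strongly convex and has a Lipschitz gradient. In $\R^{n+1}$ consider
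$$K=\{(x,t):\ g(x)-t\leq0\},\qquad F(x,t)=(-x,1).$$
The gradient of the constraint never vanishes, and neither does $F$. So the solutions lie on the boundary and correspond to the zeros of the KKT map
$$\Phi(x,t,\lambda)=\big(-x+\lambda\nabla g(x),\ 1-\lambda,\ g(x)-t\big).$$
These zeros are given by $\lambda=1$, $\nabla h(x)=0$, and $t=g(x)$. At each of them, every matrix in $\partial\Phi$ has the form
$$\begin{bmatrix}A/(2L)&0&\nabla g(x)\\0&0&-1\\\nabla g(x)^T&-1&0\end{bmatrix},\qquad A\in\A_k(L).$$
Its kernel is isomorphic to that of $A$, so its corank is at most $k$. Nevertheless,
$$\dim_H(\Sol(K,F))>\frac{kn}{k+1}\geq k.$$
\end{example}

\section{Jacobians without a positivity condition}\label{sec:5}

We finally assume only the corank condition of \cite[Corollary 4.2]{Hieu}. For $n\geq7$ and $k=\lfloor2\sqrt n\rfloor$ we have $d(n,k)\leq n-1$, so the next theorem shows that Theorem~\ref{thm:upper} fails under this weaker assumption. We first need a dimension count.

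\begin{lemma}\label{lem:generic}
There are matrices $U_j\in\R^{n\times2}$ and $V_j\in\R^{2\times n}$, $j\in[n]$, such that no row of any $V_j$ is zero and, whenever $D_1,\dots,D_n\in\R^{2\times2}$ have trace $2$, every principal submatrix of $\sum_jU_jD_jV_j$ has corank at most $2\sqrt n$.
\end{lemma}

\begin{proof}
Write the sum as $UDV$, where $U\in\R^{n\times2n}$, $V\in\R^{2n\times n}$, and $D$ is block diagonal. The admissible matrices $D$ form an affine space of dimension $3n$, and each has rank at least $n$. Fix $\beta\subset[n]$ and an integer $q$ with $2\sqrt n<q\leq|\beta|$. The principal submatrix indexed by $\beta$ is $U_\beta DV_\beta$, where $U_\beta$ and $V_\beta$ consist of the corresponding rows of $U$ and columns of $V$.

Fix $D$. The set of $V$ for which $DV_\beta$ has a kernel of dimension $a$ has codimension $a(\rank(D)-|\beta|+a)\geq a^2$. Given such a $V$ with $a<q$, the matrix $U_\beta DV_\beta$ has corank at least $q$ exactly when the restriction of $U_\beta$ to the $(|\beta|-a)$-dimensional range of $DV_\beta$ has rank at most $|\beta|-q$. This condition on $U$ has codimension $q(q-a)$. Since $a^2+q(q-a)\geq3q^2/4$ for $a<q$, and $a^2\geq q^2$ for $a\geq q$, the pairs $(U,V)$ giving corank at least $q$ form a semialgebraic set of codimension at least $3q^2/4>3n$.

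The union of these sets over all admissible $D$ is therefore a semialgebraic set of positive codimension. There are finitely many pairs $(\beta,q)$, so almost every $(U,V)$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:nosign}
Let $n\geq2$ and $\delta>0$. There are a compact convex set $\A\subset\R^{n\times n}$ and a Lipschitz map $F:\R^n\to\R^n$ such that all principal submatrices of all matrices in $\A$ have corank at most $2\sqrt n$, $\partial F(x)\subset\A$ for every $x$, and
$$\dim_H(\Sol(\R^n_+,F))>n-\delta.$$
\end{theorem}

\begin{proof}
Take $U_j$ and $V_j$ from Lemma~\ref{lem:generic}, and put $\theta:=1/(32n)$. Choose $\sigma\in(0,1]$ such that $\sigma\sum_i|a_i|\leq\theta$ for every row $a$ of every $V_j$. Let $b$ be a large integer, and put $r:=(1-\theta)/b$.

\emph{Step~1: a planar map.} Divide $[0,1]$ into $b$ equal intervals, and shrink each one about its center by the factor $1-\theta$. Repeating this inside each new interval gives $b^i$ closed intervals of length $r^i$ at level $i$, and a Cantor set $C$ in the limit.

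The $b^2$ products of intervals of level $1$ are disjoint squares $c_j+r[0,1]^2$ in $(0,1)^2$. Choose a smooth function $w$, supported in $(0,1)^2$, that is linear near each of these squares, with $(-\partial_2w,\partial_1w)=-c_j$ on the $j$th one. The map $f(x):=x+(-\partial_2w,\partial_1w)$ has divergence $2$. Lemma~\ref{lem:iter} gives a map $f_\infty:\R^2\to\R^2$ that vanishes on $C\times C$ and is a uniform limit of smooth maps with Jacobians in a compact convex set $\mathcal D$ of matrices of trace $2$.

Put
$$F(x):=\sum_{j=1}^nU_j\,f_\infty\big((\tfrac12,\tfrac12)+V_j(x-x_*)\big),\qquad\A:=\Big\{\sum_{j=1}^nU_jD_jV_j:\ D_j\in\mathcal D\Big\}.$$
By (J3) and (J2), $\partial F(x)\subset\A$ for all $x$. By Lemma~\ref{lem:generic}, $\A$ satisfies the corank condition. The map $F$ vanishes at every point at which the $2n$ affine functions $\ell_a(x):=\frac12+\langle a,x-x_*\rangle$, where $a$ runs over the rows of the $V_j$, all take values in $C$.

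\emph{Step~2: a large set of zeros.} Call an axis-parallel cube of side $\sigma r^i$ \emph{good} if each $\ell_a$ maps it into an interval of level $i$. By the choice of $\sigma$, the cube $Q_0\subset\R^n_+$ of side $\sigma$ centered at $x_*$ is good.

Divide a good cube of side $\sigma r^i$ into $b^n$ equal cells. Fix $a$, and rescale the cube and the corresponding interval by the factor $r^{-i}$, so that the interval becomes $[0,1]$. The function $b\ell_a$ varies by at most $\theta$ on each cell. Hence, if a cell is not mapped into an interval of the next level, then $b\ell_a$ is within $2\theta$ of an integer on the whole cell. Take a coordinate direction in which $a$ has a nonzero entry. For large $b$, the function $b\ell_a$ increases or decreases by at least $1$ along each segment crossing the cube in this direction. By Fubini's theorem, the cells just described fill a fraction at most $8\theta$ of the cube.

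Summing over the $2n$ rows excludes a fraction at most $16n\theta=1/2$ of the cells. Shrinking the remaining cells about their centers by the factor $1-\theta$, we find $\lceil b^n/2\rceil$ disjoint good cubes of side $\sigma r^{i+1}$.

Iterating from $Q_0$ produces a compact set of zeros of $F$ in $\R^n_+$. Distribute a unit mass equally among the cubes at each level. A ball of radius $r^i$ meets a bounded number of cubes of level $i$, so its mass is $O((b^n/2)^{-i})$. By the mass distribution principle \cite[Section 4.1]{Falconer},
$$\dim_H(\Sol(\R^n_+,F))\geq\frac{\log(b^n/2)}{\log(b/(1-\theta))}.$$
The right-hand side tends to $n$ as $b\to\infty$.
\end{proof}

\begin{remark}\label{rmk:open}
Two questions remain open here. For $(k+1)$-positive Jacobians, we have shown that the supremum of the Hausdorff dimensions of solution sets lies in the interval $(kn/(k+1),\,d(n,k)]$, but we have not determined its exact value. Under the corank condition alone, the supremum is larger than $kn/(k+1)$ for $1\leq k<n$ and equals $n$ for $k\geq\lfloor2\sqrt n\rfloor$; we do not know the least $k$ for which it equals $n$.
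\end{remark}

\end{document}
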